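# Large-sample inadmissibility of cross-validation and its correction in regular penalized likelihood models

Claude

*Autonomous unpublished manuscript*

**Abstract** Leave-one-out cross-validation, the generalized information criterion and the direct plug-in method all estimate the best fixed tuning parameter of a maximum penalized likelihood estimator (Ueki and Fueda, *Annals of the Institute of Statistical Mathematics*, *62*, 413–438, 2010). This paper shows that aiming at that value makes them inadmissible. We consider regular models of fixed dimension, a smooth penalty $k\ge0$, tuning parameters of either sign, and truncated Kullback–Leibler loss. Subtracting $1/k(\hat\theta)$ from any of these selectors, where $\hat\theta$ is the maximum likelihood estimator, lowers the risk at order $n^{-2}$ wherever $\nabla k\ne0$. This holds for correct models, and under misspecification if the score variance exceeds half the negative expected Hessian. If the model is correct and the critical points of $k$ form a nondegenerate manifold of zeros, a modified correction has strictly smaller risk at every point of any compact parameter set, for all large $n$. For quadratic penalties in the full-rank normal linear model with known variance, Mallows' criterion is dominated at every sample size. Finally, for correct models in which $k$ runs from zero to infinity along its gradient lines, an integral test characterizes second-order admissibility against all data-dependent selectors. The corrected selectors pass it.

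**Keywords** Admissibility · Cross-validation · Direct plug-in method · Generalized information criterion · Kullback–Leibler information · Maximum penalized likelihood method · Stein phenomenon

## 1 Introduction

The tuning parameter of a maximum penalized likelihood estimator (MPLE) is usually chosen on one principle: estimate the risk of each fixed value, and take the value that looks best. Mallows' (1973) criterion, cross-validation (CV; Stone 1974) and the generalized information criterion (GIC; Konishi and Kitagawa 1996) all do this. Ueki and Fueda (2010), extending Wand (1999), calculated the best fixed value $\lambda_{\rm opt}$ in a general likelihood model. They proposed direct plug-in estimators of it, and showed that CV and the GIC are also consistent for it.

They pointed out that the real object is the Kullback–Leibler risk of the tuned estimator. Their comparison of the losses, however, has an error $o_p(n^{-3/2})$, while the entire benefit of penalization in mean loss is of order $n^{-2}$. It thus remained open whether a good estimator of $\lambda_{\rm opt}$ is a good tuning parameter.

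One example gives cause for doubt. For a $p$-dimensional normal mean, Mallows' criterion gives the estimator of James and Stein (1961) with $p$ in place of $p-2$; see Tibshirani and Rosset (2019). We show that this "minus two" is an instance of a general rule. In a correctly specified regular model, a selector aimed at $\lambda_{\rm opt}$ is improved by

$$\hat\lambda\ \longmapsto\ \hat\lambda-\frac1{k(\hat\theta)},$$

where $k\ge0$ is a smooth penalty and $\hat\theta$ is the maximum likelihood estimator (MLE). The formula is the same for every model, penalty and dimension, including $p=1$.

This improvement is asymptotic and holds away from the critical points of $k$. It might therefore have been paid for by a loss near those points. Indeed, at the origin the positive-part James–Stein estimator is worse than the version with $p$. We prove that, for penalties with nondegenerate zeros, no such payment is necessary: the full gain can be had with a strict improvement everywhere. Under a further condition on the gradient lines of $k$, no selector improves on the corrected one at order $n^{-2}$.

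Several earlier studies are close to ours. For normal linear regression, Mu et al. (2018) showed that selectors based on risk estimates converge to the optimal value, whereas the marginal likelihood generally does not. Ju et al. (2025) derived the $n^{-2}$ term of the mean squared error in that model, including the effect of estimating the tuning parameter. Formula (3) below is a counterpart for general likelihoods. Dæhlen et al. (2026) obtained first-order limit distributions of tuned estimators, and Adusumilli et al. (2026) related CV to unbiased risk estimation in a limiting normal experiment. Second-order admissibility of modified MLEs was characterized for a scalar parameter by Ghosh and Sinha (1981), in analogy with Brown (1971). To our knowledge, no general domination theorem for CV, and no admissibility criterion for tuning parameter selectors, has been given.

Section 2 describes the estimator and the selectors. Section 3 presents the correction with examples. Section 4 establishes domination at every parameter value, and Sect. 5 gives the admissibility criterion. Assumptions and proofs are in the Appendix.

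## 2 Maximum penalized likelihood estimator and its selectors

Let $X_1,\dots,X_n$ be i.i.d. from $G$, and let $\{f(\cdot;\theta):\theta\in\Theta\}$ be a model, with $\Theta$ open in $\mathbb R^p$. Put

$$\ell=\log f,\qquad \ell_\alpha(\theta)=\ell(X_\alpha;\theta),\qquad L=\frac1n\sum_\alpha\ell_\alpha,\qquad \eta(\theta)=\int\ell(x;\theta)\,dG(x).$$

Let $\theta_0$ maximize $\eta$, and write $\mathrm{KL}(\theta)=\eta(\theta_0)-\eta(\theta)$. The penalty $k:\Theta\to[0,\infty)$ is smooth.

For $\lambda\ge0$, the MPLE $\hat\theta_\lambda$ maximizes $nL-\lambda k$, and $\hat\theta_\infty$ maximizes $L$ on $\{k=0\}$. As in Ueki and Fueda (2010), negative values are allowed. For $\lambda<0$ we take the solution of $n\nabla L=\lambda\nabla k$ nearest to $\hat\theta$. A *selector* is any statistic $\hat\lambda$ with values in $(-\infty,\infty]$. Its risk is

$$R(\hat\lambda)=E\min\{\mathrm{KL}(\hat\theta_{\hat\lambda}),1\},$$

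where the loss is one if the estimator does not exist. The level of truncation is immaterial. Some truncation is needed because even the MLE can have infinite risk, as in logistic regression.

With all derivatives evaluated at $\theta_0$, define

$$J=-\nabla^2\eta,\quad I=E(\nabla\ell\,\nabla\ell^T),\quad V=J^{-1}IJ^{-1},\quad \kappa=\nabla^3\eta,\quad H=\nabla^2k,\quad q=J^{-1}\nabla k.$$

Also let $d_i=\sum_{j,l}\kappa_{ijl}V_{jl}$ and $e_i=\sum_{j,l}(J^{-1})_{jl}E(\partial_i\partial_j\ell\;\partial_l\ell)$. The optimal tuning parameter of Ueki and Fueda (2010) is

$$\lambda_{\rm opt}=\frac ba,\qquad a=\nabla k^Tq,\qquad b=\mathrm{tr}(HV)+q^Td+2q^Te. \tag{1}$$

We consider four *standard selectors*. The first two minimize, over $\lambda\ge-\sqrt n$,

$$\mathrm{CV}(\lambda)=-\sum_\alpha\ell_\alpha(\hat\theta_\lambda^{(-\alpha)}),\qquad \tfrac12\mathrm{GIC}(\lambda)=-nL(\hat\theta_\lambda)+\mathrm{tr}(\hat J_t^{-1}\hat Q_t),\qquad t=\lambda/n. \tag{2}$$

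Here $\hat\theta_\lambda^{(-\alpha)}$ is the MPLE without $X_\alpha$. The matrices $\hat J_t=-\nabla^2L+t\nabla^2k$ and $\hat Q_t=n^{-1}\sum_\alpha(\nabla\ell_\alpha-t\nabla k)\nabla\ell_\alpha^T$ are evaluated at $\hat\theta_\lambda$. A criterion is $+\infty$ where it is undefined, and any convention may be used when its minimum is not attained.

The third is the direct plug-in (DPI) selector $\hat b/\hat a$, obtained by using $\hat\theta$ and the empirical distribution in (1). The fourth is considered only under the *parametric assumption* that $G=P_\theta$ belongs to the model. Then $J$, $q$, $a$ and $b$ are known functions of $\theta$, and the parametric direct plug-in (PDPI) selector is $b(\hat\theta)/a(\hat\theta)$.

## 3 Corrected tuning parameter

We say that $\hat\lambda$ *tracks* a bounded functional $\lambda=\lambda(G)$ on a class $\mathcal G$ if

$$\sup_{G\in\mathcal G}P(|\hat\lambda-\lambda|>\epsilon)=o(n^{-2})\quad\text{for every }\epsilon>0.$$

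A correction is taken to be zero whenever it is undefined.

**Theorem 1** *Let $\mathcal G$ be a regular class of distributions, as defined in the Appendix, on which $a$ is bounded away from zero. The following statements hold uniformly on $\mathcal G$.*

(i) *The standard selectors track $\lambda_{\rm opt}$.*

(ii) *If $\hat\lambda$ tracks $\lambda$, and $g$ is smooth near the closure of $\{\theta_0(G):G\in\mathcal G\}$, then*

$$n^2\{R(\hat\lambda+g(\hat\theta))-R(\hat\lambda)\}=(a\lambda-b)g+\tfrac12ag^2-\nabla k^TV\nabla g+o(1). \tag{3}$$

(iii) *If $\hat\lambda$ is any selector that tracks $\lambda_{\rm opt}$, and $c>0$, then*

$$n^2\Big\{R(\hat\lambda)-R\Big(\hat\lambda-\frac c{k(\hat\theta)}\Big)\Big\}=\frac c{k^2}\,q^T\Big(I-\frac c2J\Big)q+o(1). \tag{4}$$

We call $\hat\lambda-1/k(\hat\theta)$ the *corrected tuning parameter*. Under the parametric assumption $I=J$, so $c=1$ is the best constant and the gain is

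$$\frac{a}{2k^2n^2}. \tag{5}$$

Under misspecification the gain remains positive whenever $I-J/2$ is positive definite, which includes overdispersion. If $I$ is merely bounded below on $\mathcal G$, a smaller $c$ still gives a uniform improvement. When $c<k\lambda_{\rm opt}$, the corrected value is positive with probability tending to one, so in that case negative tuning parameters play no part.

The mechanism is visible in (3). The choice $\lambda=b/a$ removes the first term, so no constant correction helps. The last term comes from using the same data to tune and to fit, and the definition of $\lambda_{\rm opt}$ ignores it.

The correction also has a simple interpretation. The penalty $\log k$ with parameter $\lambda k$ has the same estimating equation as the penalty $k$ with parameter $\lambda$. When $I=J$, formula (1) applied to $\log k$ gives $k\lambda_{\rm opt}-1$. Thus the correction amounts to tuning the logarithm of the penalty.

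### 3.1 Examples

*Example 1* For $N_p(\theta,I_p)$ with $k=|\theta|^2/2$, we have $a=|\theta|^2$ and $b=p$. The corrected PDPI selector is $(p-2)/|\hat\theta|^2$.

*Example 2* For $N(\mu,\sigma^2)$, let $k=\rho/2$ with $\rho=\mu^2/\sigma^2$. Then $a=\rho+\rho^2/2$, $b=1+3\rho$ and $q^T\nabla\rho=2a$.

*Example 3* For the exponential distribution with rate $e^\theta$ and $k=\theta^2/2$, we have $q=\theta$, $a=\theta^2$ and $b=1+\theta$.

By (3) with $\hat\lambda=0$, the gain over the MLE, multiplied by $n^2$, tends to $b^2/(2a)$ for the unknown value $\lambda_{\rm opt}$. For the PDPI selector it tends to $b^2/(2a)+q^T\nabla(b/a)$. Table 1 evaluates these limits, using in Examples 2 and 3 the parameter values simulated by Ueki and Fueda (2010). In both, the correction multiplies the benefit actually obtained by at least five.

**Table 1** Limits of $n^2\times$(risk of the MLE minus risk of the tuned MPLE)

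| Example | Unknown $\lambda_{\rm opt}$ | PDPI | Corrected PDPI |
|---|---|---|---|
| 1, $\theta^T\theta=1$ | $p^2/2$ | $p(p-4)/2$ | $(p-2)^2/2$ |
| 2, $\mu=\sigma=2$ | $16/3$ | $2/3$ | $11/3$ |
| 3, $\theta=2$ | $9/8$ | $1/8$ | $5/8$ |

## 4 Domination at every parameter value

Theorem 1 does not cover parameters that approach $Z=\{k=0\}$. Within $O(n^{-1/2})$ of $Z$, penalization changes the risk at order $n^{-1}$, so this region cannot be neglected. We first treat the normal linear model, where the result is exact.

**Theorem 2** *Let $y\sim N_n(X\beta,\sigma^2I_n)$, with $X$ of full column rank and $\sigma^2$ known. Let $k(\beta)=\beta^TD\beta/2$, where $D\ne0$ is nonnegative definite. Let $\hat\lambda$ be the PDPI selector or the minimizer of Mallows' criterion over $[0,\infty]$. For each $0<c\le1$ there is a smooth function $h$, with $k(\beta)h(\beta)\to-c$ as $k(\beta)\to\infty$, such that $\tilde\lambda=\hat\lambda+h(\hat\beta)$ satisfies*

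$$E|X(\hat\beta_{\tilde\lambda}-\beta)|^2<E|X(\hat\beta_{\hat\lambda}-\beta)|^2\quad\text{for every }\beta .$$

*If $c<1/2$, then $\tilde\lambda$ can be taken nonnegative.*

No condition is placed on the dimension or the eigenvalues. Ridge regression and penalized splines tuned by Mallows' criterion are therefore dominated by the same estimator with another tuning rule.

For general models we use the following condition.

**(Z)** The set $Z$ is empty or is a smooth submanifold of codimension $r\ge1$, on which $\nabla^2k$ has rank $r$. Outside $Z$, $\nabla k\ne0$.

It holds for every nonzero quadratic penalty on $\mathbb R^p$, with or without unpenalized coefficients, and in Example 2.

**Theorem 3** *Suppose that the parametric assumption and* (Z) *hold, and let $\hat\lambda$ be a standard selector. There are functions $g_n$ such that $\tilde\lambda=\hat\lambda+g_n(\hat\theta)$ has the following properties for every compact $K\subset\Theta$.*

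(i) *For all sufficiently large $n$, $R(\tilde\lambda)<R(\hat\lambda)$ at every $\theta\in K$.*

(ii) *Along any sequence $\theta_n\in K$ with $nk(\theta_n)\to\infty$,*

$$R(\hat\lambda)-R(\tilde\lambda)=\{1+o(1)\}\frac{a(\theta_n)}{2k(\theta_n)^2n^2}.$$

The functions $g_n$ do not depend on $K$, and $K$ may meet $Z$. Thus the whole gain (5) is available without a loss anywhere.

## 5 Admissibility of tuning parameter selectors

We now ask when a selector can be improved further. We work under the parametric assumption on $\Theta_+=\{k>0\}$, with the following condition.

**(F)** On $\Theta_+$, $\nabla k\ne0$. Every solution of $d\theta/ds=q/a$, parametrized so that $k(\theta(s))=s$, exists for all $0<s<\infty$.

These solutions are the gradient lines of $k$ in the Fisher metric. They give a diffeomorphism $(y,s)\mapsto\theta(y,s)$ from $\{k=1\}\times(0,\infty)$ onto $\Theta_+$.

Condition (F) holds in Examples 1–3. It also holds for quadratic penalties in logistic, Poisson and known-variance normal regression with bounded covariates. In those models the mean parameters of the unpenalized coefficients are constant along a gradient line, so the line stays bounded while $s$ is bounded.

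We call $\hat\lambda$ *second-order admissible* if every selector $\tilde\lambda$ with

$$\limsup_n\,\sup_{\theta\in K}n^2\{R(\tilde\lambda)-R(\hat\lambda)\}\le0\quad\text{for all compact }K\subset\Theta_+ \tag{6}$$

satisfies $\int_Kn^2|R(\tilde\lambda)-R(\hat\lambda)|\,d\theta\to0$ for all such $K$. The competitor need not be smooth, convergent, or a function of the MLE.

**Theorem 4** *Suppose that the parametric assumption and* (F) *hold, and that $\hat\lambda$ tracks a smooth function $\lambda(\theta)$ on compact subsets of $\Theta_+$. Define*

$$\Lambda(y,s)=\int_1^s\exp\Big\{\int_1^u(\lambda-\lambda_{\rm opt})(\theta(y,v))\,dv\Big\}du .$$

*Then $\hat\lambda$ is second-order admissible if and only if $\Lambda(y,0+)=-\infty$ and $\Lambda(y,\infty)=+\infty$ for almost every $y$, with respect to surface measure on $\{k=1\}$.*

For $\lambda=\lambda_{\rm opt}-c/k$ we have $\Lambda=\int_1^su^{-c}du$, which gives the following conclusion.

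**Corollary 1** *Under the parametric assumption and* (F), *let $\hat\lambda$ be a standard selector and $c$ a real constant. Then $\hat\lambda-c/k(\hat\theta)$ is second-order admissible if and only if $c=1$.*

*Example 4* Consider normal linear regression with known variance, bounded i.i.d. covariates and a quadratic penalty of rank $r$. The selector $r/\{2k(\hat\theta)\}$ of Hoerl et al. (1975) is the large-sample form of the marginal likelihood choice. Take coordinates in which $J=I_p$ and $k=\theta^TA\theta/2$, and let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme positive eigenvalues of $A$. The gradient lines are $e^{uA}y$, and $b=\mathrm{tr}A$. Hence

$$\Lambda=\int k^{r/2}e^{-u\,\mathrm{tr}A}\,a\,du .$$

For almost every $y$, both $k$ and $a$ are of order $e^{2\alpha_{\max}u}$ as $u\to\infty$, and of order $e^{2\alpha_{\min}u}$ as $u\to-\infty$. The selector is therefore second-order admissible exactly when $\mathrm{tr}A\ge(r+2)\alpha_{\min}$. For such designs, a selector that is inconsistent for $\lambda_{\rm opt}$ is admissible while CV is not.

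## 6 Concluding remarks

Consistency for the best fixed tuning parameter has served as a justification of CV, the GIC and plug-in methods. In the settings studied here, it is the property that allows them to be improved, by a correction that costs one evaluation of the penalty.

The asymptotic results keep $p$ fixed, and Theorems 3 and 4 require a correct model. The modification near $Z$ in Theorems 2 and 3 is nonconstructive, and we give no bound on the sample size needed in Theorem 3. These two theorems establish domination; the explicit rule is that of Theorem 1.

## Appendix A: Proofs

### Assumptions

An event has *overwhelming probability* if its complement has probability $O(n^{-m})$ for every $m$, uniformly on $\mathcal G$. The class $\mathcal G$ is *regular* if the following hold.

**(A1)** The points $\theta_0$ lie in a compact subset of $\Theta$, and the eigenvalues of $J$ are bounded away from zero.

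**(A2)** The function $\ell(x;\cdot)$ is smooth. For some $\rho>0$, every moment of
$$\Gamma(x)=1+\sum_{j=1}^6\sup_{|\theta-\theta_0|\le\rho}|\nabla^j\ell(x;\theta)|$$
is bounded on $\mathcal G$.

**(A3)** For each $\epsilon>0$ there is $c_0>0$ such that $\sup_{|\theta-\theta_0|\ge\epsilon}\{\eta(\theta)-\eta(\theta_0)\}\le-c_0$ on $\mathcal G$. The same inequality holds for $L$ with overwhelming probability.

Condition (A3) follows from the other two if $\Theta$ is convex and $\ell$ is concave, possibly after a reparametrization.

The *parametric assumption* means that $G=P_\theta$, that the densities have a common support, and that $\{P_\theta:\theta\in K\}$ is regular for each compact $K$. It also requires that the moments under $P_\theta$ of the derivatives of $\ell$ be smooth in $\theta$ and differentiable under the integral sign. In particular,

$$I=J,\qquad \partial_jJ_{il}=-\kappa_{ijl}-E(\partial_i\partial_l\ell\;\partial_j\ell). \tag{7}$$

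### Preparations and useful results

We prove uniform statements by working along an arbitrary sequence in $\mathcal G$, with $n$ large. The constants $C$ and $c_0$ may change from line to line. Put

$$S=\nabla L(\theta_0),\quad U=J^{-1}S,\quad \Delta=\nabla^2L(\theta_0)+J,\quad \xi=\hat\theta-\theta_0,\quad \gamma=|\nabla k(\theta_0)|.$$

Consider the sample means at $\theta_0$ of $\nabla^j\ell$ $(j\le3)$, $\nabla\ell\otimes\nabla\ell$ and $\nabla^2\ell\otimes\nabla\ell$. Let $Y$ be one plus $\sqrt n$ times the sum of the norms of their deviations from expectation. By (A2) and Rosenthal's inequality, all moments of $Y$ are bounded.

Let $\mathcal E$ be the event on which

$$Y\le n^{1/20},\qquad \max_\alpha\Gamma(X_\alpha)\le n^{1/10},\qquad n^{-1}\sum_\alpha\Gamma(X_\alpha)^3\le C,$$

and on which the inequality in (A3), for a small fixed $\epsilon$, holds for the sample and all its leave-one-out subsamples. This event has overwhelming probability.

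Write $\hat\theta(t)=\hat\theta_{nt}$ and $\Psi(t)=\mathrm{KL}(\hat\theta(t))$. Define

$$\Phi=q+J^{-1}\{HU+2\Delta q+\kappa[q,U]\},\qquad \kappa[q,U]_l=\sum_{i,j}\kappa_{ijl}q_iU_j .$$

**Lemma 1** *There is $\delta>0$ such that, on $\mathcal E$, the path $\hat\theta(t)$ is smooth for $|t|\le\delta$, and*

$$|\xi|\le CYn^{-1/2},\qquad |\hat\theta(t)-\hat\theta|\le C|t|\hat a^{1/2},\qquad \Psi(t)\le C|\hat\theta(t)-\theta_0|^2\le1.$$

*Moreover $\Psi'(0)=-S^T\Phi+O(Y^3n^{-3/2})$. If $t\to0$ and $|\xi|=o(\gamma)$, then $\Psi''(t)=a+o(\gamma^2)$.*

**Lemma 2** *Let $B_0(t)=n^{-1}\sum_\alpha\nabla\ell_\alpha^T\hat J_t^{-1}\nabla\ell_\alpha$, evaluated at $\hat\theta(t)$. On $\mathcal E$, for $|t|\le\delta$, both criteria in* (2) *equal $-nL(\hat\theta(t))+B_0(t)+O(\hat a+n^{-1})$.*

*Suppose further that $a$ or $b$ is bounded below by a positive constant along the sequence. There is $N_0$, depending only on $\mathcal G$, such that on $\mathcal E\cap\{n\hat a\ge N_0\}$ every standard selector satisfies*

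$$|\hat\lambda|\le n\delta/2,\qquad \hat\lambda\hat a=b+o(1)+O\{(n\hat a)^{-1}\}. \tag{8}$$

**Lemma 3** *Suppose that $N=n\gamma^2\to\infty$, and let $\mathcal E'=\mathcal E\cap\{|\xi|\le\gamma N^{-1/4}\}$. Then $P(\mathcal E')=1-O(N^{-m})$ for every $m$.*

*Let $g$, which may depend on $n$, satisfy $|\nabla^jg|\le C\gamma^{-2-j}$ for $j=0,1,2$ on $|\theta-\theta_0|\le\gamma N^{-1/4}$. Let $\hat\lambda=\lambda+o(\gamma^{-2})$ uniformly on $\mathcal E'$, where $\lambda=O(\gamma^{-2})$ is nonrandom. Then*

$$n^2E\big[\mathrm{KL}(\hat\theta_{\hat\lambda+g(\hat\theta)})-\mathrm{KL}(\hat\theta_{\hat\lambda});\mathcal E'\big]=(a\lambda-b)g+\tfrac12ag^2-\nabla k^TV\nabla g+o(\gamma^{-2}).$$

**Lemma 4** *Under the parametric assumption, let $\pi$ be the square of a smooth function with compact support in $\{a>0\}$. Put $\lambda_\pi=\{b-\mathrm{div}(\pi q)/\pi\}/a$, and let $E_\pi$ denote integration against $dP_\theta^n\,\pi(\theta)d\theta$. For any selector $\tilde\lambda$, let $T=\tilde\lambda$ if $|\tilde\lambda|\le n^{2/3}$, and $T=0$ otherwise. Then $R(\tilde\lambda)\ge R(T)-o(n^{-2})$ uniformly on the support of $\pi$, and*

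$$n^2\int\{R(T)-R(0)\}\pi\,d\theta=E_\pi\big(\tfrac12aT^2-a\lambda_\pi T\big)+o(1+E_\pi T^2).$$

The lemmas are proved after the theorems.

### Proof of Theorem 1

On $\mathcal E$ we have $\hat a=a+o(1)$, so (8) gives (i).

For (ii), choose $\epsilon_n\to0$ with $P(|\hat\lambda-\lambda|>\epsilon_n)=o(n^{-2})$. Resetting $\hat\lambda$ to $\lambda$ on this event changes both risks by $o(n^{-2})$. Since $\gamma$ is bounded away from zero, $\mathcal E'$ has overwhelming probability, and Lemma 3 gives (3).

Since $k\ge0$, it is positive wherever $\nabla k\ne0$. We may therefore take $g=-c/k$ and $\lambda=b/a$ in (3). The identities $\nabla k^TV\nabla k=q^TIq$ and $a=q^TJq$ give (4). ∎

### Proof of Theorem 2

Put $x=(X^TX)^{1/2}\hat\beta/\sigma$ and $A=\sigma^2(X^TX)^{-1/2}D(X^TX)^{-1/2}$. Then $x\sim N_p(\mu,I_p)$, the MPLE with parameter $t$ is $\hat\mu_t=(I_p+tA)^{-1}x$, and the loss is proportional to $|\hat\mu_t-\mu|^2/2$. Write

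$$\zeta=Ax,\qquad s=x^TAx/2=k(\hat\beta).$$

The given selector, denoted by $\tau(x)$, is either $\mathrm{tr}A/|\zeta|^2$ or the minimizer of

$$\mathcal C(t;x)=\tfrac12|x-\hat\mu_t|^2+\mathrm{tr}(I_p+tA)^{-1}.$$

Loss differences depend only on the projections of $x$ and $\mu$ onto the range of $A$, so we work in that range. There $|x|$, $|\zeta|$ and $\sqrt s$ are comparable. The estimates below are uniform for $A$ in a compact set of matrices of fixed rank.

*Step 1: the selector for large $|\zeta|$.* The first term of $\mathcal C$ increases with $t$, and the second is bounded. Hence, for small $\delta$ and large $|\zeta|$, the minimizer lies in $[0,\delta]$, where $\mathcal C$ is strictly convex. In an eigenbasis of $A$, with eigenvalues $\alpha_i$, it solves

$$t\sum_i\frac{\zeta_i^2}{(1+t\alpha_i)^3}=\sum_i\frac{\alpha_i}{(1+t\alpha_i)^2}.$$

By the implicit function theorem, $|\zeta|^2\tau$ is an analytic function of $|\zeta|^{-2}$ and $\zeta/|\zeta|$ near $|\zeta|^{-2}=0$. In particular,

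$$\tau=\mathrm{tr}A/|\zeta|^2+O(s^{-2}),\qquad \nabla\tau=O(s^{-3/2}). \tag{9}$$

The same facts are immediate for the plug-in selector. Fix any $\varrho$ so large that they hold, with $\tau>0$, for $|\zeta|\ge\varrho/2$.

*Step 2: a family of corrections.* A *pair* $(\chi,w)$ consists of smooth functions of $\zeta\in\mathbb R^p$ that vanish for $|\zeta|\le\varrho$, with $1-\chi$ and $w$ compactly supported. For small $\epsilon>0$, put

$$h_\epsilon=\epsilon\Big\{w(\zeta)-\frac{\chi(\zeta)}{\sqrt s+\epsilon s/c}\Big\},\qquad v=\hat\mu_{\tau+h_\epsilon}-\hat\mu_\tau . \tag{10}$$

The field $v$ is smooth with bounded derivative. By the identity of Stein (1981), the change in risk is $E_\mu\mathcal D_\epsilon$, where

$$\mathcal D_\epsilon=v^T(\hat\mu_\tau-x)+\mathrm{div}\,v+\tfrac12|v|^2 .$$

Outside a compact set, $h_\epsilon=-1/u(s)$ with $u=s/c+\sqrt s/\epsilon$. Since $c\le1$,

$$u\ge s,\qquad u'\le u/s,\qquad u'-\tfrac12\ge u/(2s).$$

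There $v=\tilde\zeta/u$, where $\tilde\zeta=(I_p+\tau A)^{-1}\{I_p+(\tau+h_\epsilon)A\}^{-1}\zeta$. By (9), uniformly in $\epsilon$,

$$\tilde\zeta=\zeta+O(s^{-1/2}),\qquad \mathrm{div}\,\tilde\zeta=\mathrm{tr}A+O(s^{-1}),\qquad \tilde\zeta^T(\hat\mu_\tau-x)=-\mathrm{tr}A+O(s^{-1}).$$

The two traces cancel. Hence, outside a compact set independent of $\epsilon$,

$$\mathcal D_\epsilon=-\frac{|\zeta|^2(u'-1/2)}{u^2}+O\Big(\frac1{us}\Big)\le-\frac{c_0}{u}. \tag{11}$$

Also $|\mathcal D_\epsilon|\le C\epsilon$ everywhere. As $\epsilon\to0$, $\mathcal D_\epsilon/\epsilon$ converges locally uniformly to $\mathcal L(w-\chi/\sqrt s)$, where

$$\mathcal Lh=h\,\dot\mu^T(\hat\mu_\tau-x)+\mathrm{div}(h\dot\mu),\qquad \dot\mu=-(I_p+\tau A)^{-2}\zeta .$$

Let $F_\epsilon(\mu)=E_\mu\mathcal D_\epsilon/\epsilon$, and let $F_0$ be its limit. By bounded convergence, $F_\epsilon(\mu)$ is continuous in $(\epsilon,\mu,A)$, including at $\epsilon=0$. The probability of a fixed compact set decreases exponentially in $|\mu|^2$. Therefore (11) gives

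$$F_\epsilon(\mu)\le-\frac{c_0}{|\mu|+\epsilon|\mu|^2}\qquad(|\mu|\ge C), \tag{12}$$

uniformly for small $\epsilon\ge0$.

Call a pair *good for $A$* if $F_0<0$ everywhere. Continuity and (12) have two consequences. First, a good pair remains good for nearby matrices of the same rank. Second, for a good pair, $F_\epsilon<0$ everywhere once $\epsilon$ is small. Since $F_0$ is affine in $(\chi,w)$, convex combinations of good pairs are good. For combinations of finitely many pairs, the threshold for $\epsilon$ is locally uniform in $A$ and the weights.

*Step 3: a good pair exists.* We use an idea of Brown (1980): a procedure that can be improved near infinity is either inadmissible or generalized Bayes.

Fix $\chi$, and let $F_0$ correspond to $(\chi,0)$. Define

$$G_*(\mu)=\max\{(1+|\mu|)F_0(\mu),-c_0\},\qquad G_w(\mu)=(1+|\mu|)E_\mu\mathcal Lw .$$

By (12), these functions are continuous on the one-point compactification of the range of $A$, with values $-c_0$ and $0$ at infinity. If $G_*+G_w<0$ for some $w$, then $(\chi,w)$ is good.

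Suppose that no such $w$ exists. Then the affine space $\{G_*+G_w\}$ is disjoint from the open convex cone of negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ with

$$\int G_w\,d\nu=0\ \text{ for all }w,\qquad \int G_*\,d\nu\ge0.$$

The second relation shows that $\nu$ is not concentrated at infinity. Integrating over finite $\mu$, we obtain a positive function

$$m(x)=\int e^{-|x-\mu|^2/2}(1+|\mu|)\,d\nu(\mu),$$

which extends to an entire function. The first relation says that $\int m\,\mathcal Lw\,dx=0$ for all $w$. Integration by parts yields

$$\dot\mu^T\{m(\hat\mu_\tau-x)-\nabla m\}=0\qquad(|\zeta|>\varrho).$$

Let $x_1$ be a unit eigenvector of $A$ with eigenvalue $\alpha>0$, and put $m_1(z)=m(zx_1)$. On this axis $\dot\mu$ is a nonzero multiple of $x_1$. Thus, for large real $z$,

$$\frac{m_1'(z)}{m_1(z)}=-\frac{z\alpha\tau(zx_1)}{1+\alpha\tau(zx_1)}=-\frac{\mathrm{tr}A}{\alpha z}+O(z^{-3}).$$

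By Step 1, the right side is a convergent series in $1/z$, so the identity extends to all large complex $z$. Integrate it around a large circle on which $m_1\ne0$. By the argument principle, the entire function $m_1$ has $-\mathrm{tr}A/\alpha<0$ zeros inside the circle. This contradiction proves that a good pair exists.

Take $h=h_\epsilon$ for a good pair and small $\epsilon$. The risk is then strictly reduced for every $\mu$, and $sh\to-c$.

Finally, (9) and $|\zeta|^2\le2s\,\mathrm{tr}A$ give $\tau\ge1/(2s)-O(s^{-2})$. If $c<1/2$, this exceeds $c/s\ge|h|$ outside a compact set independent of $\epsilon$. On the rest of $\{|\zeta|\ge\varrho\}$, $\tau$ is bounded away from zero and $h=O(\epsilon)$. Hence $\tau+h\ge0$ for small $\epsilon$. ∎

### Proof of Theorem 3

*Construction.* For $\theta\in Z$, the matrix $A(\theta)=J^{-1/2}HJ^{-1/2}$ is continuous in $\theta$ and has rank $r$. By the preceding proof, each point of $Z$ has a relatively compact neighborhood $O$ and a pair that is good for $A(\theta)$ at every $\theta\in Z\cap\bar O$. We choose its radius $\varrho$ so large that $\varrho^2\ge8N_0$ and Step 1 applies with $\delta$. Here $N_0$ and $\delta$ are the constants of Lemmas 1 and 2 for a compact set containing $O$.

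Add the open set $\Theta\setminus Z$, with an arbitrary pair. Averaging the pairs by a locally finite smooth partition of unity subordinate to this cover gives a pair $(\chi_\theta,w_\theta)$ that is good for $A(\theta)$ at each $\theta\in Z$.

Choose a smooth function $\epsilon:\Theta\to(0,1]$ so small on $Z$ that the correction (10), with $c=1$, strictly reduces the risk for every $\mu$. We also require its supremum norm to be less than $\delta/2$ for each neighborhood involved at that point. This is possible because the thresholds are locally uniform and $Z$ is closed in $\Theta$. With $\zeta_n=\sqrt nJ(\theta)^{-1/2}\nabla k(\theta)$ and $s_n=nk(\theta)$, define

$$g_n(\theta)=n\epsilon(\theta)\Big\{w_\theta(\zeta_n)-\frac{\chi_\theta(\zeta_n)}{\sqrt{s_n}+\epsilon(\theta)s_n}\Big\}.$$

By compactness, it suffices to prove both assertions along subsequences for which $\theta_n\to\theta_*$ and $nk(\theta_n)$ either diverges or stays bounded.

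By (Z), the quantities $k$, $|\nabla k|^2$ and $a$ are comparable on compact sets. Near $Z$ they are comparable to the squared distance from $Z$. If $\theta_*\notin Z$, then $a(\theta_*)>0$. If $\theta_*\in Z$, then $b(\theta_*)=\mathrm{tr}A(\theta_*)>0$. So Lemma 2 applies in both cases.

Let $W_n$ be the loss of $\tilde\lambda$ minus that of $\hat\lambda$. On $\mathcal E$ we have $|\zeta_n(\hat\theta)|^2=n\hat a\{1+o(1)\}$, so $W_n\ne0$ implies $n\hat a\ge N_0$. Then $\hat\lambda/n$ and $\tilde\lambda/n$ lie in $[-\delta,\delta]$ and are $O\{(n\hat a)^{-1}\}$. By Lemma 1, both estimators are within $Cn^{-1/2}$ of $\hat\theta$. Hence

$$n|W_n|\le CY^2\quad\text{on }\mathcal E. \tag{13}$$

*Case 1: $nk(\theta_n)\to\infty$.* On the ball in Lemma 3, $|\zeta_n|\to\infty$, and so

$$g_n=-\frac1k\Big(1+\frac1{\epsilon\sqrt{nk}}\Big)^{-1},\qquad \nabla^j(g_n+1/k)=o(\gamma^{-2-j})\quad(j=0,1,2).$$

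By (8), $\hat\lambda=b/a+o(\gamma^{-2})$ on $\mathcal E'$. Lemma 3 now gives

$$n^2E(W_n;\mathcal E')=-\frac a{2k^2}+o(\gamma^{-2}).$$

By (13) and the Cauchy–Schwarz inequality, the complement of $\mathcal E'$ contributes $O(nN^{-m})+o(1)=o(\gamma^{-2})$. Since $a/k^2$ is comparable to $\gamma^{-2}$, we obtain (ii), and also (i) in this case.

*Case 2: $nk(\theta_n)$ is bounded.* Then $\theta_*\in Z$. Let $z_n$ be a point of $Z$ nearest to $\theta_n$, and write $J=J(\theta_*)$ and $A=A(\theta_*)$. Along a further subsequence, $\sqrt nJ^{1/2}(\theta_n-z_n)\to\mu$. By the central limit theorem, $x_n=\sqrt nJ^{1/2}(\hat\theta-z_n)$ converges in law to $x\sim N_p(\mu,I_p)$.

Both $k$ and $\nabla k$ vanish at $z_n$. On $\mathcal E$, uniformly for bounded $x_n$ and $|t|\le\delta$, Taylor expansion of the estimating equation and of $k$ gives

$$\sqrt nJ^{1/2}\{\hat\theta(t)-z_n\}=\hat\mu_t(x_n)+o(1),\qquad n\Psi(t)=\tfrac12|\hat\mu_t(x_n)-\mu|^2+o(1),$$

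$$\zeta_n(\hat\theta)=Ax_n+o(1),\qquad s_n(\hat\theta)=\tfrac12x_n^TAx_n+o(1).$$

By Lemma 2 and $I=J$, each criterion in (2), after adding $nL(\hat\theta)$, equals $\mathcal C(t;x_n)+o(1)$. When $|Ax_n|\ge\varrho/2$, its minimizer lies in $[-n^{-1/2},\delta/2]$, while $\mathcal C$ has the unique minimizer $\tau(x_n)$ on $[0,\delta]$. Therefore $\hat\lambda/n=\tau(x_n)+o(1)$. For the two plug-in selectors this holds directly, with $\tau=\mathrm{tr}A/|Ax|^2$. When $|Ax_n|<\varrho/2$, the correction vanishes.

It follows that $nW_n$ converges in law to

$$\tfrac12|\hat\mu_{\tau+h_\epsilon}(x)-\mu|^2-\tfrac12|\hat\mu_\tau(x)-\mu|^2,\qquad \epsilon=\epsilon(\theta_*).$$

By (13) and the boundedness of the loss, $nW_n$ is uniformly integrable. Thus $nEW_n\to\epsilon F_\epsilon(\mu)<0$, which completes (i). ∎

### Proof of Theorem 4

In the coordinates $(y,s)$, the vector field $q$ is $a\,\partial_s$. Write $d\theta=\nu(y,s)\,dy\,ds$, and let a prime denote $\partial_s$. By definition, $\Lambda''/\Lambda'=\lambda-\lambda_{\rm opt}$.

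*Necessity.* Suppose that $\Lambda(y,\infty)<\infty$ on a set of positive measure. For $s<M$, let

$$g_M=\frac{\Lambda'}{\Lambda(y,M)-\Lambda},$$

and put $g_M=0$ elsewhere. Then $g_M'=(\lambda-\lambda_{\rm opt})g_M+g_M^2$. By (3),

$$n^2\{R(\hat\lambda+g_M(\hat\theta))-R(\hat\lambda)\}\to-\tfrac12ag_M^2$$

uniformly on compact subsets of $\{0<s<M\}$. On the stated set of $y$, we have $g_M\ge\Lambda'/\{\Lambda(y,\infty)-\Lambda\}>0$. Letting $M=M_n\to\infty$ sufficiently slowly gives a selector that satisfies (6) and has an integrated gain bounded away from zero. If instead $\Lambda(y,0+)>-\infty$ on a set of positive measure, use the same formula with $\Lambda(y,1/M)$, on $\{s>1/M\}$.

*Sufficiency.* We use the method of Blyth (1951). Let $\tilde\lambda$ satisfy (6), let $T$ be its truncation in Lemma 4, and put $\Xi=T-\lambda(\theta)$. The truncation of $\hat\lambda$ converges to $\lambda$ in mean square, and has the same risk as $\hat\lambda$ up to $o(n^{-2})$. Applying Lemma 4 to both selectors gives

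$$n^2\int\{R(\tilde\lambda)-R(\hat\lambda)\}\pi\,d\theta\ge E_\pi\big\{\tfrac12a\Xi^2+a(\lambda-\lambda_\pi)\Xi\big\}-o(1+E_\pi\Xi^2). \tag{14}$$

From (6) and the Cauchy–Schwarz inequality,

$$\limsup_nE_\pi(a\Xi^2)\le4\int a(\lambda-\lambda_\pi)^2\pi\,d\theta. \tag{15}$$

Let $\psi(y)$ be smooth with compact support. Let $\phi$ be smooth and nonincreasing on $[0,\infty)$, equal to one near zero, and positive exactly on $[0,1)$. For $M>1$, define

$$\phi_M=\begin{cases}\phi\{\Lambda/\Lambda(y,M)\},&s\ge1,\\ \phi\{\Lambda/\Lambda(y,1/M)\},&s\le1,\end{cases}\qquad \pi_M=\frac{\psi^2\phi_M^2}{a\nu\Lambda'} .$$

Since $\mathrm{div}(\pi q)=(\pi a\nu)'/\nu$, we have $\lambda-\lambda_{\pi_M}=2\phi_M'/\phi_M$. Consequently,

$$\int a(\lambda-\lambda_{\pi_M})^2\pi_M\,d\theta=4\int_0^1\Big(\frac{d\phi}{du}\Big)^2du\int\psi^2\Big\{\frac1{\Lambda(y,M)}+\frac1{|\Lambda(y,1/M)|}\Big\}dy .$$

This tends to zero as $M\to\infty$, by dominated convergence. The functions $\pi_M$ increase with $M$, and for suitable $\psi$ and $M$ they are positive on any given compact $K$. Hence (15) implies $\int_KE_\theta\Xi^2\,d\theta\to0$ for every compact $K\subset\Theta_+$.

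The right side of (14) therefore tends to zero for every $\pi$. By (6), the positive part of $n^2\{R(\tilde\lambda)-R(\hat\lambda)\}$ tends to zero locally uniformly. So (14) forces its negative part to tend to zero in $L^1(K)$. ∎

### Proof of Lemma 1

On $\mathcal E$, the derivatives of $L$ are bounded near $\theta_0$. There are a small ball around $\theta_0$, of fixed radius, and a constant $\delta>0$ with the following property. For $|t|\le\delta$ and $0\le\omega\le1/n$, the function $L-\omega\ell_\alpha-tk$ is uniformly strongly concave on the ball and has an interior maximizer $\theta_\alpha(t,\omega)$. This maximizer is smooth in $(t,\omega)$, and $|\theta_\alpha(0,0)-\theta_0|\le C|S|$.

For $t\ge0$ and $\omega\in\{0,1/n\}$ it is the global maximizer, by (A3) and $k\ge0$, after reducing $\delta$. For $t<0$ it is the stationary point nearest to the corresponding MLE. Thus $\theta_\alpha(t,0)=\hat\theta(t)$, and $\theta_\alpha(t,1/n)$ is the leave-one-out estimator.

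Implicit differentiation gives $\hat\theta'(t)=-\hat J_t^{-1}\nabla k(\hat\theta(t))$. By Gronwall's inequality,

$$\nabla k(\hat\theta(t))=\nabla k(\hat\theta)+O(|t|\hat a^{1/2}),\qquad |\hat\theta'|+|\hat\theta''|\le C\hat a^{1/2}. \tag{16}$$

The first three bounds follow.

Next, $\Psi''=-\hat\theta'^T(\nabla^2\eta)\hat\theta'-\nabla\eta^T\hat\theta''$. If $t\to0$ and $|\xi|=o(\gamma)$, then $\hat\theta'=-q+o(\gamma)$ and $\nabla\eta(\hat\theta(t))=o(\gamma)$. Hence $\Psi''=a+o(\gamma^2)$.

Finally, $\xi=U+O(Y^2/n)$. Expanding $\nabla L-\nabla\eta$ around $\theta_0$, and using $\nabla L(\hat\theta)=0$, gives

$$-\nabla\eta(\hat\theta)=S+\Delta U+O(Y^3n^{-3/2}).$$

Similarly,

$$\hat J_0^{-1}\nabla k(\hat\theta)=q+J^{-1}\{HU+\Delta q+\kappa[q,U]\}+O(Y^2/n).$$

The inner product of these two vectors is $-\Psi'(0)$. Since $q^T\Delta U=S^TJ^{-1}\Delta q$, it equals $S^T\Phi+O(Y^3n^{-3/2})$. ∎

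### Proof of Lemma 2

Write either criterion in (2), plus $nL(\hat\theta)$, as $\Pi(t)+B(t)$, where $\Pi(t)=n\{L(\hat\theta)-L(\hat\theta(t))\}$. By the estimating equation and (16),

$$\Pi'(t)=n\hat a\,t\{1+O(t)\}\qquad(|t|\le\delta).$$

The function $B_0$ and its first two derivatives are bounded on $\mathcal E$. Direct differentiation gives $B_0'(0)=-\hat b$, and $\hat b=b+o(1)$ on $\mathcal E$.

For the GIC, $B=B_0-t^2\nabla k^T\hat J_t^{-1}\nabla k$. For CV, put $l_\alpha(t,\omega)=\ell_\alpha(\theta_\alpha(t,\omega))$, so that $B=\sum_\alpha\{l_\alpha(t,0)-l_\alpha(t,1/n)\}$. Implicit differentiation gives

$$\partial_\omega l_\alpha(t,0)=-\nabla\ell_\alpha^T\hat J_t^{-1}\nabla\ell_\alpha,\qquad |\partial_\omega^2l_\alpha|+|\partial_t\partial_\omega^2l_\alpha|\le C\Gamma(X_\alpha)^3 .$$

Thus $B-B_0$ and its derivative are $O(n^{-1})$. This proves the first assertion. It also shows, for both criteria, that

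$$(\Pi+B)'(t)=n\hat a\,t\{1+O(t)\}-\hat b+O(|t|+n^{-1}). \tag{17}$$

We next exclude $t\ge\delta$. Comparing the maximizers for two values of $t$ shows that $\Pi$ is nondecreasing for $t\ge0$. Also $B\ge0$ there. For CV, this follows by adding the two inequalities that express the optimality of $\hat\theta_\lambda$ and $\hat\theta_\lambda^{(-\alpha)}$. For the GIC, $\hat J_t$ is nonnegative definite at a maximizer, and $\hat Q_t$ is the sample covariance matrix of the scores. Hence, for $t\ge\delta$ and large $N_0$,

$$\Pi(t)+B(t)\ge c_0n\hat a\delta^2>B(0).$$

The derivative (17) is negative at $t=-n^{-1/2}$, because $a$ or $b$ is bounded below. The global minimizer is therefore a zero of (17). Every such zero satisfies $|t|\le C/(n\hat a)$, and substituting this bound into (17) gives (8).

For the plug-in selectors, (8) follows from $\hat b=b+o(1)$, $b(\hat\theta)=b+o(1)$ and $a(\hat\theta)=\hat a\{1+o(1)\}$. ∎

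### Proof of Lemma 3

On $\mathcal E\setminus\mathcal E'$ we have $Y\ge c_0N^{1/4}$. Since $N\le Cn$, the probability bound follows.

On $\mathcal E'$, both values of $t$ are $O(1/N)$, and $g(\hat\theta)=g+o(\gamma^{-2})$. By Lemma 1, $n^2$ times the loss difference is

$$n\Psi'(0)g(\hat\theta)+a(\lambda g+\tfrac12g^2)+o(\gamma^{-2}).$$

We also have $g(\hat\theta)=g+\nabla g^TU+O(\gamma^{-4}Y^2/n)$, and

$$nS^T\Phi=n\nabla k^TU+n\{U^THU+2q^T\Delta U+U^T\kappa[q,U]\}.$$

The first term on the right is $O(N^{1/2}Y)$ and has mean zero. The second is $O(Y^2)$ and has mean $b$, by (1). Multiplying the expansions gives

$$-n\Psi'(0)g(\hat\theta)=g\,nS^T\Phi+n(\nabla k^TU)(\nabla g^TU)+O(\gamma^{-2}N^{-1/2}Y^5).$$

The two leading terms have total expectation $bg+\nabla k^TV\nabla g$. They are $O(\gamma^{-2}N^{1/2}Y^2)$, so restricting the expectation to $\mathcal E'$ changes it by $o(\gamma^{-2})$. ∎

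### Proof of Lemma 4

Let $\theta$ lie in the support of $\pi$, and suppose that $\mathcal E$ occurs. Within distance $n^{-3/8}$ of $\theta$, we have $|\nabla L|\le Cn^{-3/8}$, while $k$ and $|\nabla k|$ are bounded below. The estimating equation shows that no $\hat\theta_\lambda$ with $|\lambda|>n^{2/3}$ lies in this ball. By (A1)–(A3), such a value has loss at least $c_0n^{-3/4}$, which exceeds the loss of the MLE. This proves the first assertion.

Since $|T|/n\le n^{-1/3}$, Lemma 1 gives

$$n^2\int\{R(T)-R(0)\}\pi\,d\theta=E_\pi\big(\tfrac12aT^2-T\,nS^T\Phi\big)+o(1+E_\pi T^2). \tag{18}$$

We integrate by parts in $\theta$, as in the proof of the van Trees inequality (Gill and Levit 1995). For each sample, $\Phi$ is smooth in $\theta$, $nS$ is the gradient of the log density, and $T$ does not depend on $\theta$. Hence

$$E_\pi(T\,nS^T\Phi)=-E_\pi\{T(\mathrm{div}\,\Phi+\Phi^T\nabla\pi/\pi)\}. \tag{19}$$

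In mean square, uniformly on the support of $\pi$, we have $U\to0$, $\Delta\to0$ and $\nabla U\to-I_p$. By (7), also $\partial_j\Delta_{il}\to-E(\partial_i\partial_l\ell\;\partial_j\ell)$. Therefore $\Phi\to q$ and

$$\mathrm{div}\,\Phi\to\mathrm{div}\,q-\mathrm{tr}(HJ^{-1})-2q^Te-q^Td=\mathrm{div}\,q-b .$$

Since $\int|\nabla\pi|^2/\pi<\infty$, the Cauchy–Schwarz inequality shows that (19) equals $E_\pi(a\lambda_\pi T)+o(1+E_\pi T^2)$. Substitution into (18) completes the proof. ∎
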